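# Modularity Forced by Out-degrees: When Following One Neighbor Gives the Best Worst-case Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simple way to find communities in a directed network is to let every vertex follow one of its out-neighbors. Suppose that the positive out-degrees have a limiting distribution $\pi$ with finite mean $\mu$, and that no vertex receives a constant fraction of the edges. Then following guarantees modularity $1/\mu-o(1)$. We ask whether the out-degrees force more than this, and we prove that they do if and only if $\sum_k\binom k2\pi_k>\pi_1$. In that case a randomized polynomial-time algorithm beats $1/\mu$ by a constant on every such network. For power-law out-degrees with exponent $\gamma>2$, the worst-case modularity is therefore $\zeta(\gamma)/\zeta(\gamma-1)$ precisely when $\gamma\ge\gamma^*\approx3.357$, where $\zeta(\gamma^*-2)-\zeta(\gamma^*-1)=2$. The method also shows that, for each $d\ge3$, every large $d$-regular graph has modularity at least $2/d+\delta_d$ with $\delta_d>0$. Finally, if the in-degrees are unrestricted, $\pi$ still forces modularity bounded away from zero unless it is a point mass.

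**Index Terms**—Modularity, community structure, directed networks, power-law degrees, worst-case guarantee

## 1 INTRODUCTION

Many networks have heavy-tailed degrees, and many can be divided into communities with high modularity [2]. The two observations are not independent, because the degrees alone force some modularity however the edges are placed. The forced amount is the best modularity that an algorithm can promise from the degrees. It is also a level below which a score is no evidence of communities.

Dinh and Thai [1] obtained such a promise by letting low-degree vertices *follow* a neighbor into its community. Their directed result has an unusual hypothesis. Only the out-degrees need obey a power law, with exponent $\gamma>2$. The in-degrees are arbitrary, provided that no giant hub receives a constant fraction of the edges. Their guarantee is $\zeta(\gamma)/(2\zeta(\gamma-1))-\epsilon$, and the spanning-forest argument of [6], [7] readily removes the factor 2.

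Following secures one internal edge per vertex and makes no use of the other edges. This raises a question: *do the out-degrees force more modularity than following one neighbor guarantees?*

We answer it for every out-degree distribution $\pi$ with finite mean. Among networks without giant hubs, more is forced exactly when

$$\sum_{k\ge2}\binom k2\pi_k>\pi_1. \tag{1}$$

For power laws, (1) holds exactly when $\gamma<\gamma^*\approx3.357$. From $\gamma^*$ on, the worst-case modularity equals $\zeta(\gamma)/\zeta(\gamma-1)$. For $2<\gamma<\gamma^*$ it is strictly larger, by a factor below 1.59.

The intuition for (1) is as follows. Merge a small random fraction $p$ of the communities formed by following. A vertex of out-degree one is dragged along with its only out-neighbor, at an expected cost of about $p^2$. A vertex of out-degree $k\ge2$ can usually leave at no cost, and with probability about $\binom k2p^2$ it earns a second edge by joining. The difficulty is that in an arbitrary network a vertex cannot move without affecting its own followers.

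We prove three further results.

- If the total degrees are uniformly integrable, the following bound can always be beaten, unless it is already close to 1. This includes undirected networks.
- If almost all edges point to a vanishing fraction of the vertices, we find the limiting minimum modularity, under a condition on the maximum degrees.
- The exclusion of giant hubs in [1] is not needed for a constant-factor approximation.

**Related work.** McDiarmid and Skerman [6] proved that $d$-regular graphs have modularity at least $2/d-o(1)$. Prokhorenkova, Prałat and Raigorodskii [7] proved the corresponding bound for connected graphs of bounded average degree and sublinear maximum degree. Bounds of order $d^{-1/2}$, based on a method of Alon [10], appear in [6] and in the work of Agdur, Kamčev and Skerman [9]. They improve on $2/d$ when $d$ is large.

The closest work is by Lichev and Mitsche [8]. They beat the spanning-forest bound for supercritical *random* graphs with given bounded degrees, and obtained 0.667026 for random cubic graphs. We borrow their idea of enlarging one community by small sets that are attached to it twice. Their analysis uses the randomness of the graph. Ours applies to every graph, including every large cubic graph, though with a smaller constant. We know of no earlier result that decides when the bound is tight for given out-degrees.

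**Organization.** Section 2 fixes the notation. Section 3 describes and analyzes the algorithm. Section 4 constructs worst-case networks and derives the threshold. Section 5 treats giant hubs, and Section 6 concludes.

## 2 MODULARITY AND DEGREE LAWS

Let $G=(V,E)$ be a directed network with $m$ edges and no loops, parallel edges or isolated vertices. Opposite edges are allowed. Vertex $v$ has out-degree $k_v$ and in-degree $k_v^{in}$, and it is a *sink* if $k_v=0$. We write $n$ for the number of **non-sinks** and $n_k$ for the number of vertices of out-degree $k$.

For $C\subseteq V$, let $e(C)$ count the edges inside $C$. Let $\mathrm{out}(C)$ and $\mathrm{in}(C)$ be its degree sums, and let $\mathrm{vol}(C)=\mathrm{out}(C)+\mathrm{in}(C)$. The largest out-degree, in-degree and vertex volume are $\Delta^{out}$, $\Delta^{in}$ and $\Delta$. The modularity [3], [4] of a partition $\mathcal C$ of $V$ is

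$$Q(\mathcal C)=\frac1m\sum_{C\in\mathcal C}\big(e(C)-\tau(C)\big),\qquad \tau(C)=\frac{\mathrm{out}(C)\,\mathrm{in}(C)}m .$$

Its maximum is $Q_{opt}\le1$. Equivalently, $mQ$ is the sum of $B_{uv}=A_{uv}-k_uk_v^{in}/m$ over ordered pairs in a common community, where $A$ is the adjacency matrix. All rows and columns of $B$ sum to zero.

Undirected modularity is obtained by orienting the edges arbitrarily and taking $\tau(C)=\mathrm{vol}(C)^2/4m$. Both versions satisfy, for $C'\subseteq C$,

$$\tau(C)\le\frac{\mathrm{vol}(C)^2}{4m}\le m,\qquad \tau(C)-\tau(C')\le\frac{\mathrm{vol}(C\setminus C')\,\mathrm{vol}(C)}m. \tag{2}$$

Asymptotic statements refer to sequences of networks with $m\to\infty$. A sequence has *no giant hubs* if $\Delta=o(m)$. It has *out-degree law* $\pi$, a probability distribution on $\{1,2,\dots\}$, if $n_k/n\to\pi_k$ for all $k\ge1$ and $m/n\to\mu=\sum_kk\pi_k<\infty$.

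We call degrees (in-, out- or total) *uniformly integrable* if for every $\eta>0$ there is $\epsilon>0$ such that, for large $m$, every set of at most $\epsilon m$ vertices has degree sum at most $\eta m$. Out-degrees with a law are uniformly integrable, since $\mathrm{out}(C)\le K|C|+\sum_{k>K}kn_k$ for every $K$. In particular, they satisfy $\Delta^{out}=o(m)$.

A *power law* with exponent $\gamma$ has $\lfloor e^\alpha/k^\gamma\rfloor$ vertices of degree $k\ge1$, with $\alpha\to\infty$ [1], [5]. We permit $o(m)$ extra vertices of degree one, so that in- and out-degree sums can be matched. For $\gamma>2$, the law is $\pi_k=k^{-\gamma}/\zeta(\gamma)$, and $1/\mu=\zeta(\gamma)/\zeta(\gamma-1)$.

## 3 IMPROVING ON ONE-NEIGHBOR FOLLOWING

In this section we attach a *dummy loop* to every sink, so that every vertex has an out-edge. Dummy loops do not count toward $m$, degrees or volumes. We write $\hat e(C)$ for $e(C)$ plus the number of dummy loops in $C$. Components and cycles ignore directions, and loops and pairs of opposite edges count as cycles. Lemmas 1–4 hold for both versions of $\tau$.

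### 3.1 Follow-and-Merge (FM) Algorithm

The algorithm builds one large community $R$ and divides the other vertices into small communities. It tries two constructions of $R$, whose parameters are constants fixed in the analysis.

> **Algorithm 1. Follow-and-Merge**
> 1. Let every vertex choose an out-edge. Cut the resulting components into pieces (Lemma 1).
> 2. Compute the trunk and the blocks (Section 3.2).
> 3. Build random sets $R_1$ and $R_2$ as in Lemmas 3 and 4.
> 4. Complete each of $\emptyset,R_1,R_2$ to a partition (Lemma 2).
> 5. Run steps 3–4 independently $\lceil\log m\rceil$ times and return the best partition.

Every step takes polynomial time. The first two lemmas are a form of the spanning-forest argument of [6], [7]. Put $\Lambda=\sqrt{2m\Delta}\ge\Delta$.

**Lemma 1:** Let $F$ be a set of edges such that each component of $(V,F)$ has at most one cycle. One can delete at most $2\Lambda$ edges of $F$ so that every component has volume at most $\Lambda$.

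*Proof:* At most $2m/\Lambda$ components have volume above $\Lambda$. Turn each into a rooted tree by deleting at most one edge. While some tree has volume above $\Lambda$, take a deepest vertex whose subtree has volume above $\Lambda$, and delete the at most $\Delta$ edges at that vertex. The subtree falls into components of volume at most $\Lambda$, so there are at most $2m/\Lambda$ such steps. In total we delete at most $2m(1+\Delta)/\Lambda\le2\Lambda$ edges. ∎

For $R\subseteq V$, let $t(R)$ be the number of components of $G-R$ that are trees. The *surplus* of $R$ is

$$\sigma(R)=\hat e(R)-|R|-t(R)-\tau(R).$$

Note that $\sigma(R)\le m$.

**Lemma 2:** Given $R$, one can find a partition with $mQ\ge n+\sigma(R)-3\Lambda$.

*Proof:* In each component of $G-R$, take a spanning tree and, if possible, one more edge. This gives $|V|-|R|-t(R)$ edges. Apply Lemma 1, and use $R$ and the resulting components of $V\setminus R$ as communities. At least $\hat e(R)+|V|-|R|-t(R)-2\Lambda$ edges are internal, of which $|V|-n$ are dummy loops. By (2), the values of $\tau$ on the communities other than $R$ sum to at most $\Lambda/2$. ∎

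We bound $t(R)$ by the following observation.

(★) *Suppose $V\setminus R$ is divided into sets, each with a fixed spanning tree. Suppose all but $z$ of the sets have an edge outside that tree whose tail is in the set and whose head is outside $R$. Then $t(R)\le z$.*

Indeed, a component of $G-R$ with no exceptional set has at least as many edges as vertices. In particular $t(\emptyset)=0$, and Lemma 2 gives the *following bound*

$$Q_{opt}\ge n/m-3\sqrt{2\Delta/m}. \tag{3}$$

### 3.2 Trunk and Blocks

For the rest of Section 3 there are no giant hubs, so $\Lambda=o(m)$.

Let every vertex choose one out-edge. The other $m-n$ edges are *spare*. Apply Lemma 1 to the chosen edges. Let $F$ be the set of those that remain, and let $Z$ be the set of tails of the deleted ones, so $|Z|=o(m)$. The components of $(V,F)$ are the *pieces*.

Let $D(v)$ be the set of vertices, including $v$, from which a directed path in $F$ leads to $v$. For a constant $L\ge1$, the *trunk* is

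$$S=Z\cup\{v:\mathrm{vol}(D(v))>L\}.$$

An edge of $F$ with its tail in $S$ also has its head in $S$.

The components of $F$ on $V\setminus S$ are the *blocks*. They are of two kinds.

- A *hanging* block is a tree whose root has its $F$-edge ending in $S$. That edge is its *stem*.
- A *closed* block contains a cycle. We take any edge of that cycle as its stem.

In both cases the other $F$-edges of the block form a spanning tree. The block lies in $D(v)$, where $v$ is the tail of the stem, so its volume is at most $L$. The *exits* of a block $T$ are its stem and the spare edges with tails in $T$. Their number $b_T$ is at most $L$.

The *bush* of $u\in S$ consists of $u$ and the blocks whose stems end at $u$. We call $u$ *active* if its bush contains the tail of a spare edge.

Both constructions start from a random set $U$, which includes each piece independently with a constant probability $p$. Its volume has mean $2pm$ and variance at most $2m\Lambda$. Hence

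$$\Pr[\mathrm{vol}(U)\le3pm]=1-o(1). \tag{4}$$

If $Y$ counts how many of $a$ given edges have their heads in $U$, then for every convex $\varphi$,

$$\mathbb E\,\varphi(Y)\ge\mathbb E\,\varphi(\mathrm{Bin}(a,p)). \tag{5}$$

To see this, give the $a$ edges independent coins of bias $p$. Decide each piece that contains some of their heads by the coin of a uniformly chosen such edge. This gives $Y$ its correct distribution, and the conditional mean of $Y$ given the coins is their sum. Jensen's inequality yields (5).

### 3.3 Two Sources of Surplus

We say that a random construction *gains* if, for some constant $\delta>0$ and all large $m$, it produces $R$ with $\sigma(R)\ge\delta m$ with probability at least $\delta$. In the next two lemmas, $\delta$ depends only on the constants named in the statement.

**Lemma 3:** For every $\epsilon\in(0,1)$ there is $L_0(\epsilon)$ such that the following holds. If $L\ge L_0(\epsilon)$ and at least $\epsilon m$ vertices are active, then the construction below gains.

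*Proof:* Let $\ell$ be a large integer depending on $\epsilon$, fixed below, and put $L_0=25\ell/\epsilon$.

We first show that the trunk consists mostly of long paths. For $u\in S$, let $d(u)$ count the $F$-edges from $S$ to $u$. Vertices with $d(u)=0$ have disjoint sets $D(u)$, so there are at most $\lambda=2m/L+|Z|$ of them. Since $\sum_ud(u)\le|S|$, at most $\lambda$ vertices have $d(u)\ge2$.

The vertices with $d(u)=1$ induce disjoint paths and cycles in $F$. Each path is entered from a different trunk vertex with $d\ne1$, so there are at most $2\lambda$ paths. Each cycle lies in a different piece of volume above $L$, so there are at most $\lambda$ cycles. Cut the paths and cycles into *runs* of exactly $\ell$ consecutive vertices. For large $m$, at most $3\lambda\ell\le\epsilon m/4$ trunk vertices lie in no run.

A *segment* is the union of the bushes of a run. It is connected in $F$, and at most one $F$-edge enters it from outside. Call it *good* if it has volume at most $w=8\ell/\epsilon$ and at least $\epsilon\ell/8$ active vertices.

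Segments of volume above $w$ contain at most $2m\ell/w=\epsilon m/4$ active vertices. There are at most $2m/\ell$ segments, so those with too few active vertices contain at most $\epsilon m/4$ more. Hence at least $\epsilon m/(4\ell)$ segments are good.

Choose $U$ with $p=1/(8w)$. For a good segment $X$, let $Y_X$ count the spare edges with tail in $X$ and head in $U$. Put

$$\Gamma=\sum_{X\text{ good}}(Y_X-2)^+,\qquad g=\frac m{8w^2}=\frac{\epsilon^2m}{512\,\ell^2}.$$

As $\ell\to\infty$, $\mathrm{Bin}(\lceil\epsilon\ell/8\rceil,p)$ converges to a Poisson variable of mean $\epsilon^2/512$. By (5), there is $c=c(\epsilon)>0$ with $\mathbb E(Y_X-2)^+\ge c$ for all large $\ell$. Thus $\mathbb E\Gamma\ge c\epsilon m/(4\ell)$, and we fix $\ell$ so that this is at least $2g$. Since $\Gamma\le m$, we have $\Pr[\Gamma\ge g]\ge g/m$.

Suppose that $\Gamma\ge g$ and that the event in (4) holds; otherwise return $\emptyset$. Take a minimal family $\mathcal X$ of good segments with $\sum_{X\in\mathcal X}(Y_X-2)\ge g$, so that $|\mathcal X|\le g+1$. Let $R$ be the union of $U$ and these segments.

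Each segment is inside $U$ or disjoint from it. Counting the $F$-edges of $U$, spanning trees of the added segments, and the spare edges counted by the $Y_X$, we get

$$\hat e(R)-|R|\ge\sum_{X\in\mathcal X}(Y_X-1)-|Z|.$$

Applying (★) to single vertices and their $F$-edges gives $t(R)\le|Z|+|\mathcal X|$. Finally,

$$\mathrm{vol}(R)\le3pm+(g+1)w=\frac m{2w}+w,$$

so $\tau(R)\le g/2+O(1)$ by (2). Therefore $\sigma(R)\ge g/2-o(m)$. ∎

The second construction uses the blocks. Let $S'$ be the union of $S$ and the blocks with $b_T=1$. Put

$$W=\sum_{T\text{ hanging}}\binom{b_T}2+L\sum_{T\text{ closed}}(b_T-1).$$

Since $b_T\le L$, we have $\sum_T\binom{b_T}2\le W\le Lm$.

**Lemma 4:** Let $\eta\in(0,1]$ and $L\ge1$ be constants. If $W-\tau(S')\ge\eta m$, then the construction below gains.

*Proof:* Choose $U$ with $p=\eta/(40L^5)$. Each block is inside $U$ or disjoint from it. Call an exit *marked* if its head is in $U$ or if it is the stem of a closed block. Let $Y_T$ count the marked exits of $T$, and call $T$ a *connector* if $Y_T\ge2$. Let $R$ be the union of

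- the set $R_0=U\cap S'$;
- all connectors;
- all blocks inside $U$ that are joined to a connector by an edge in either direction.

Put $\Gamma=\sum_T(Y_T-1)^+$.

*Edges inside $R$.* Every vertex of $R\cap S=U\cap S$ that is not in $Z$ has its $F$-edge in $U\cap S$. A block of $R$ that is not a connector lies in $U$, so its stem ends in the block itself or in $U\cap S$. A marked exit of a connector ends in the connector, in $U\cap S$, or in an adjacent block inside $U$. All these heads are in $R$. Adding the spanning trees of the blocks gives

$$\hat e(R)-|R|\ge\Gamma-|Z|.$$

*Trees outside $R$.* We apply (★) to the vertices of $S\setminus U$ and the blocks outside $R$. A vertex of $S\setminus(U\cup Z)$ can use its $F$-edge. A closed block, or a hanging block outside $U$, can use its stem.

There remains a hanging block $T\subseteq U$ that is not in $R$. It has $b_T\ge2$, its stem is marked, and it is not a connector. So it has a spare edge with head outside $U$. The set $R\setminus U$ consists of connectors, and $T$ is adjacent to none of them. Hence this head is outside $R$. It follows that $t(R)\le|Z|$.

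*The degree term.* The number of connectors is at most $\Gamma$. Also $\Gamma\le\mathrm{vol}(U)$, because $\Gamma$ is at most the number of spare edges with heads in $U$. Each connector is adjacent to at most $L$ blocks, so

$$\mathrm{vol}(R\setminus R_0)\le2L^2\Gamma,\qquad \mathrm{vol}(R)\le3L^2\,\mathrm{vol}(U).$$

On the event in (4), inequality (2) gives $\tau(R)\le\tau(R_0)+18L^4p\,\Gamma$. Off that event, $\tau(R)\le m$. Expanding $\tau(R_0)$ over pairs of pieces gives $\mathbb E\tau(R_0)\le p^2\tau(S')+\Lambda/2$. Therefore

$$\mathbb E\sigma(R)\ge(1-18L^4p)\,\mathbb E\Gamma-p^2\tau(S')-o(m).$$

For a hanging block, (5) gives

$$\mathbb E(Y_T-1)^+\ge\Pr[\mathrm{Bin}(b_T,p)=2]\ge(1-Lp)\binom{b_T}2p^2 .$$

For a closed block, $\mathbb E(Y_T-1)^+=(b_T-1)p\ge L(b_T-1)p^2$. Thus $\mathbb E\Gamma\ge(1-Lp)p^2W$, and

$$\mathbb E\sigma(R)\ge p^2\big(W-\tau(S')-19L^5pm\big)-o(m)\ge\tfrac12\eta p^2m-o(m).$$

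Since $\sigma(R)\le m$, the construction gains. ∎

### 3.4 Networks with Prescribed Out-degrees

**Theorem 1:** Let $\pi$ have finite mean $\mu$ and satisfy (1), where the sum may be infinite. There is $\delta=\delta(\pi)>0$ such that, on directed networks with out-degree law $\pi$ and no giant hubs, FM finds modularity at least $1/\mu+\delta$ with probability $1-o(1)$.

*Proof:* By Lemma 2, it suffices to show that one of the two constructions gains. Choose $K\ge2$ and $\eta\in(0,1]$ with

$$\sum_{k\le K}\binom k2\pi_k-\pi_1>3\eta\mu .$$

Choose $\epsilon\le\eta/K^2$ such that, for large $m$, $\mathrm{out}(C)\le\eta m$ whenever $|C|\le\epsilon m$. Put $L=L_0(\epsilon)$.

If at least $\epsilon m$ vertices are active, Lemma 3 applies. Otherwise fewer than $\epsilon m$ trunk vertices have out-degree at least two, since these are all active. The other vertices of $S'$ have out-degree at most one. Hence

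$$\tau(S')\le\mathrm{out}(S')\le n_1+\eta m .$$

The function $a\mapsto\binom{a+1}2$ is superadditive, and $b_T-1=\sum_{v\in T}(k_v-1)^+$. Therefore

$$W\ge\sum_{v\notin S}\binom{k_v}2\ge\sum_{k\le K}\binom k2n_k-\eta m .$$

For large $m$ these bounds give $W-\tau(S')\ge\eta m$, and Lemma 4 applies. ∎

### 3.5 Undirected Networks and Light In-degrees

Condition (1) is unnecessary when no small set of vertices meets many edges.

**Theorem 2:** Suppose the total degrees are uniformly integrable and $n\le(1-\theta)m$ for a constant $\theta\in(0,1)$. For either version of modularity, FM finds modularity at least $n/m+\delta$ with probability $1-o(1)$. Here $\delta>0$ depends only on $\theta$ and on the constants in the uniform integrability.

*Proof:* Uniform integrability excludes giant hubs. Choose $\epsilon\in(0,1)$ so that sets of at most $\epsilon m$ vertices have volume at most $\theta^2m/36$. Put $L=\max(L_0(\epsilon),6/\theta)$. By Lemma 3, we may assume that fewer than $\epsilon m$ vertices are active.

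There are at least $\theta m$ spare edges. Those with tails in $S$ have active tails, so they number at most $\theta m/3$. If at least $\theta m/3$ have tails in closed blocks, then $W\ge2m$.

Otherwise at least $\theta m/3$ have tails in hanging blocks. The stem of a hanging block with $b_T\ge2$ ends at an active vertex, so there are at most $\theta^2m/36$ such blocks. By Cauchy–Schwarz,

$$W\ge\frac12\sum_{T\text{ hanging}}(b_T-1)^2\ge\frac{(\theta m/3)^2}{2\,\theta^2m/36}=2m .$$

In both cases $W-\tau(S')\ge m$, and Lemma 4 applies. ∎

**Corollary 1:** (a) For each $d\ge3$ there is $\delta_d>0$ such that every sufficiently large $d$-regular graph has $Q_{opt}\ge2/d+\delta_d$.

(b) For each $\gamma>2$ there is $\delta_\gamma>0$ such that undirected power-law networks with exponent $\gamma$ have $Q_{opt}\ge(2\zeta(\gamma)-1)/\zeta(\gamma-1)+\delta_\gamma$ for large $m$.

*Proof:* Orient each tree component toward a root. In every other component, take a connected spanning subgraph with one cycle, and orient it toward and around that cycle. Orient the remaining edges arbitrarily. Then $n$ is $|V|$ minus the number of tree components.

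In (a), $n/m=2/d$, and Theorem 2 applies.

In (b), each tree component has at least two leaves. Hence $n/m\ge\beta-o(1)$, where $\beta=(2\zeta(\gamma)-1)/\zeta(\gamma-1)<1$. Use (3) if $n/m\ge(1+\beta)/2$, and Theorem 2 otherwise. ∎

## 4 WORST-CASE DIRECTED NETWORKS

### 4.1 Networks with Concentrated In-degrees

Theorem 2 suggests where to look for tight examples. We call the in-degrees *concentrated* if some set $H$ of $o(m)$ vertices has $\mathrm{in}(H)=m-o(m)$.

Let $\mathbf p=(p_1,\dots,p_q)$ be a probability vector, and let $(M_1,\dots,M_q)$ be multinomial with $k$ trials and probabilities $\mathbf p$. Define

$$f_k(\mathbf p)=\mathbb E\max_c\,(M_c-kp_c),\qquad \Phi(\pi)=\sup_{q,\mathbf p}\sum_k\pi_kf_k(\mathbf p).$$

We have $0\le f_k\le k$. For a sequence with out-degree law $\pi$, Scheffé's lemma gives $\sum_kk|n_k/n-\pi_k|\to0$. So, uniformly in $\mathbf p$,

$$\sum_vf_{k_v}(\mathbf p)=n\sum_k\pi_kf_k(\mathbf p)+o(m). \tag{6}$$

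**Theorem 3:** Prescribe in- and out-degrees with common sum $m$. Suppose the out-degrees have law $\pi$, the in-degrees are concentrated, and $\Delta^{out}\Delta^{in}=o(m)$. Then networks with these degrees exist for large $m$, and the minimum of $Q_{opt}$ over them tends to $\Phi(\pi)/\mu$.

*Proof:* If $C(v)$ denotes the community of $v$, then

$$mQ=\sum_v\Big(\#\{\text{edges from }v\text{ into }C(v)\}-k_v\,\frac{\mathrm{in}(C(v))}m\Big). \tag{7}$$

*Lower bound.* Fix $\mathbf p$ and give all vertices independent provisional colors with distribution $\mathbf p$. Let $M_{v,c}$ count the out-neighbors of $v$ with provisional color $c$. Vertices of $H$ keep their colors. Every other vertex $v$ takes a color that maximizes $M_{v,c}-k_vp_c$. The communities are the final color classes $C_c$.

The sum of the in-degrees in $C_c\cap H$ has mean $p_cm-o(m)$ and variance at most $m\Delta^{in}$. Hence $\mathbb E|\mathrm{in}(C_c)/m-p_c|=o(1)$. Only $o(m)$ edges have a head outside $H$ or a tail in $H$. By (6) and (7), $\mathbb EQ\ge\sum_k\pi_kf_k(\mathbf p)/\mu-o(1)$.

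*Upper bound.* Match the $m$ tails to the $m$ heads uniformly at random, allowing loops and parallel edges for now. Fix $q$ and a coloring $\chi$ of $H$ with $q$ colors. Put $p_c=\mathrm{in}(\chi^{-1}(c))/\mathrm{in}(H)$. Let $M_{v,c}$ count the edges from $v$ to $\chi^{-1}(c)$, and set

$$\Psi_\chi=\sum_v\max_c\,(M_{v,c}-k_vp_c).$$

By (7), every $q$-coloring of $V$ that extends $\chi$ has $mQ\le\Psi_\chi+2(m-\mathrm{in}(H))$.

Suppose $k_v\le K$. The colors of the heads of the edges of $v$ are then within total variation distance $K^2/m+K(1-\mathrm{in}(H)/m)$ of independent samples from $\mathbf p$. A vertex with $k_v>K$ contributes at most $k_v$ to $\Psi_\chi$. Letting $K$ grow slowly and using (6), we obtain $\mathbb E\Psi_\chi\le n\Phi(\pi)+o(m)$, uniformly in $\chi$.

Exchanging two heads changes $\Psi_\chi$ by at most 2. Exposing the matching edge by edge, Azuma's inequality gives

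$$\Pr[\Psi_\chi\ge\mathbb E\Psi_\chi+\epsilon m]\le e^{-\epsilon^2m/8}.$$

There are only $q^{|H|}=e^{o(m)}$ colorings $\chi$. So, with probability $1-o(1)$, every partition into at most $q$ communities has $Q\le\Phi(\pi)/\mu+2\epsilon$.

Merging the communities of an optimal partition at random into $q$ groups gives expected modularity $(1-1/q)Q_{opt}$, because the entries of $B$ sum to zero (as in [1], [11]). Letting $q\to\infty$ and $\epsilon\to0$ slowly, we conclude that $Q_{opt}\le\Phi(\pi)/\mu+o(1)$ with probability $1-o(1)$.

It remains to remove loops and parallel edges, which we do by standard switchings. The expected number of loops and parallel pairs is $O(\Delta^{out}\Delta^{in})=o(m)$. Fix an outcome that has $o(m)$ of them and satisfies the bound on $Q_{opt}$.

Let $(u,v)$ be a loop or a repeated edge. Choose an edge $(x,y)$ such that $x$ is neither $v$ nor an in-neighbor of $v$, and $y$ is neither $u$ nor an out-neighbor of $u$. Only $O(\Delta^{out}\Delta^{in})$ edges are excluded. Replace the two edges by $(u,y)$ and $(x,v)$. This preserves all degrees, increases the number of distinct non-loop edges, and changes $mQ_{opt}$ by at most 2. After $o(m)$ steps there are no loops or parallel edges. ∎

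**Lemma 5:** We have $1\le\Phi(\pi)\le\sum_k\pi_k\sqrt k$. If (1) fails, then $\Phi(\pi)=1$.

*Proof:* For uniform $\mathbf p$ we have $f_k\ge1-k/q$, so $\Phi(\pi)\ge1$. For every $\mathbf p$ we have $f_k\le(\sum_c\mathrm{Var}\,M_c)^{1/2}\le\sqrt k$.

Put $s=\sum_cp_c^2$. Then $f_1=1-s$. For $k\ge2$, the inequality $\max_cM_c\le1+\sum_c\binom{M_c}2$ gives $f_k\le1+\binom k2s$. Hence

$$\sum_k\pi_kf_k(\mathbf p)\le1+s\Big(\sum_{k\ge2}\binom k2\pi_k-\pi_1\Big),$$

which is at most 1 when (1) fails. ∎

### 4.2 The Threshold

Let $Q_{min}(\pi)$ be the infimum of $\liminf Q_{opt}$ over all sequences of directed networks with out-degree law $\pi$ and no giant hubs. The following is our main result.

**Theorem 4:** For every $\pi$ with finite mean $\mu$,

$$\frac1\mu\le Q_{min}(\pi)\le\frac{\Phi(\pi)}\mu .$$

Moreover, $Q_{min}(\pi)=1/\mu$ if and only if $\sum_{k\ge2}\binom k2\pi_k\le\pi_1$.

*Proof:* The lower bound is (3). For the upper bound, take $\lfloor\pi_kN\rfloor$ vertices of out-degree $k$ for each $k\le\log N$. Spread the in-degrees as evenly as possible over $\lceil\sqrt N\rceil$ of these vertices. Theorem 3 applies as $N\to\infty$.

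If (1) fails, the two bounds agree by Lemma 5. If (1) holds, the lower bound is strict by Theorem 1. ∎

Let $\gamma^*\approx3.357$ be the unique solution in $(3,\infty)$ of $\zeta(\gamma-2)-\zeta(\gamma-1)=2$.

**Corollary 2:** Let the out-degrees obey a power law with exponent $\gamma>2$.

(a) With arbitrary in-degrees and no giant hubs,

$$\frac{\zeta(\gamma)}{\zeta(\gamma-1)}\le Q_{min}\le\frac{\zeta(\gamma-\frac12)}{\zeta(\gamma-1)}<1.59\,\frac{\zeta(\gamma)}{\zeta(\gamma-1)} .$$

The first inequality is an equality if and only if $\gamma\ge\gamma^*$.

(b) Suppose the in-degrees are also prescribed, and obey a power law with exponent $\gamma^{in}>1$. There are networks with these degrees and $Q_{opt}\to\zeta(\gamma)/\zeta(\gamma-1)$ if and only if $\gamma\ge\gamma^*$ and $\gamma^{in}\le2$.

*Proof:* Condition (1) reads $\sum_{k\ge2}\binom k2k^{-\gamma}>1$. The sum is infinite for $\gamma\le3$. For $\gamma>3$ it equals $(\zeta(\gamma-2)-\zeta(\gamma-1))/2$ and decreases strictly from infinity to zero. So (1) holds exactly when $\gamma<\gamma^*$.

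Part (a) now follows from Theorem 4 and Lemma 5. For its last inequality, $\zeta(\gamma-\frac12)/\zeta(\gamma)$ is the mean of $\sqrt k$ under $\pi$. It decreases in $\gamma$, and $\zeta(3/2)/\zeta(2)<1.59$.

For (b), first let $\gamma^{in}\le2$. Then only $o(m)$ vertices have positive in-degree, $\Delta^{in}=O(\sqrt m)$, and $\Delta^{out}=O(m^{1/\gamma})$. Theorem 3 and Lemma 5 supply the networks when $\gamma\ge\gamma^*$, and Theorem 1 excludes them when $\gamma<\gamma^*$. If $\gamma^{in}>2$, the total degrees are uniformly integrable and $\mu>1$, so Theorem 2 excludes them. ∎

## 5 NETWORKS WITH GIANT HUBS

The bound (3) is useless when one vertex receives a large share of the edges. In that case the hub itself yields a good division.

**Theorem 5:** Consider directed networks with out-degree law $\pi$ and arbitrary in-degrees. If $\pi$ is not a point mass, a randomized polynomial-time algorithm finds expected modularity at least $c(\pi)-o(1)$, where $c(\pi)>0$. If $\pi$ is a point mass, there are such networks with $Q_{opt}=0$.

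*Proof:* If all non-sinks point to the same $k$ sinks, then $B=0$. This proves the second claim.

Now let $k<k'$ lie in the support of $\pi$. Let $h$ be a vertex of maximum in-degree $\rho m$, and put $\rho_0=1/(72\mu^2)$. If $\rho\le\rho_0$, the partition behind (3) has modularity at least $1/(2\mu)-o(1)$.

Suppose $\rho>\rho_0$. Some $j\in\{k,k'\}$ has $|1-j\rho|\ge\rho/2$. Every vertex $u$ of out-degree $j$ then has $|B_{uh}|=|A_{uh}-j\rho|\ge\rho/2$. Let $J=\{u:B_{uh}>0\}$, so $h\notin J$. Since column $h$ of $B$ sums to zero,

$$\sum_{u\in J}B_{uh}\ge\frac{\rho\,n_j}4\ge\beta m-o(m),\qquad \beta=\frac{\rho_0\min(\pi_k,\pi_{k'})}{4\mu}.$$

Let $C$ contain $h$ and, independently with probability $\beta/2$, each vertex of $J$. We bound the expectation of $\sum_{u,v\in C}B_{uv}$.

The pairs $(u,h)$ with $u\in J$ contribute at least $\beta^2m/2-o(m)$. For the other pairs we use $B_{uv}\ge-k_uk_v^{in}/m$. Pairs of distinct vertices of $J$ contribute at least $-\beta^2m/4$. The diagonal and row $h$ together contribute at least $-2\Delta^{out}=-o(m)$.

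The rows and columns of $B$ sum to zero, so $V\setminus C$ contributes the same amount as $C$. Hence $\{C,V\setminus C\}$ has expected modularity at least $\beta^2/2-o(1)$. ∎

Since $Q_{opt}\le1$, this is a constant-factor approximation for large networks with power-law out-degrees and $\gamma>2$, with no condition on the in-degrees.

## 6 CONCLUSIONS AND DISCUSSIONS

For out-degree laws with finite mean and no giant hubs, following one neighbor attains the best worst-case modularity exactly when $\sum_k\binom k2\pi_k\le\pi_1$. For power laws this means $\gamma\ge\gamma^*$, so the guarantee can be improved throughout the commonly observed range $2<\gamma<3$. These statements concern the modularity that the degrees guarantee. They do not limit the approximation ratio of an algorithm that compares itself with the optimum of each instance.

The constants $\delta$ in our proofs are very small, and FM is not intended to compete with practical heuristics. When (1) holds, we determine the minimum modularity only under the hypotheses of Theorem 3. With general in-degrees and no giant hubs it lies in $(1/\mu,\Phi(\pi)/\mu]$, and its exact value remains open.
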